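# Relative Positions Can Make Your Transformer Exponentially More Efficient

Claude

*Autonomous unpublished manuscript*

## Abstract

Relative Positional Encoding (RPE) often outperforms Absolute Positional Encoding (APE) in practice. Yet Luo et al. showed that, judged by universal approximation, RPE is the weaker of the two. We compare the encodings when width and weights are limited, and find the opposite order. We give a retrieval task on sequences of length $n$ that one attention head with a learned relative bias solves with width and weights $O(\log n)$. For every fixed depth $L$, a softmax Transformer with APE stays at chance level on this task unless its width, weights or activations reach $n^{\Omega(1/L^2)}$. This lower bound is unconditional. It holds on uniformly random inputs, for encoders as well as decoders, and also for rotary encodings and causal ALiBi. Conversely, given a start token, RPE efficiently simulates both APE and the Universal RPE (URPE) of Luo et al. At constant depth and polylogarithmic size, the order of the three encodings is therefore $\mathsf{APE}\subsetneq\mathsf{RPE}=\mathsf{URPE}$.

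## 1 Introduction

A Transformer can be told the order of its tokens in two basic ways. APE [25] adds a vector to each token. RPE [23, 20] adds to each attention logit a term that depends on the distance between two tokens. Yun et al. [28] proved that APE yields a universal approximator. Luo et al. [17] then asked whether RPE is equally powerful. They showed that it is not, because it must map constant sequences to constant sequences, and they proposed URPE as a remedy.

Universal approximation allows networks of any size, so it leaves open which encoding is stronger for small networks. This question is hard for deep models. An APE table has more parameters than an RPE table, and a deep network can store the latter in the former and read it through attention. Neither parameter counting nor the rank of one attention matrix rules this out. The known lower bounds for deep Transformers do not settle it either, since their methods apply to both encodings alike.

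In this paper we answer the question. We study a simple task: *has the current symbol appeared earlier at a distance belonging to a fixed set $D$?* One RPE head solves it, because the dot product tests the symbol while the bias tests the distance. We prove that for a typical $D$, no small constant-depth Transformer with APE does noticeably better than guessing. To our knowledge, this is the first exponential separation in size between positional encodings for multi-layer softmax Transformers.

The proof rests on a structural property of deep networks. Change two input symbols and ask whether the two changes interact anywhere in the computation. We show that, in a discrete approximation of the network, the interacting pairs of positions lie in a sparse graph. The edges of this graph can be recognized from short labels on its vertices, just as for a single layer of dot products. No such graph contains a noticeable fraction of the pairs at a distance in $D$.

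We also prove that the advantage goes only one way. If the sequence begins with a start token, RPE simulates APE with one extra layer, and it simulates URPE with about twice the depth.

Section 2 defines the models. Section 3 presents the separation and Section 4 the simulations. Sections 5 and 6 discuss related work and open questions. The two longer proofs are in the appendix.

## 2 Preliminary

We use the architecture of [17, 28] on discrete inputs $x\in\Sigma^n$. Token $i\in[n]=\{1,\dots,n\}$ carries $x_i$, and token $0$ carries a special start symbol. An embedding table turns the tokens into the rows $X_u\in\mathbb R^d$ of a matrix $X$. A block applies, in order,
$$
\mathrm{Attn}(X)=X+\sum_{h=1}^H A^h(X)\,XW_V^hW_O^h,\qquad \mathrm{FFN}(X)=X+\mathrm{ReLU}(XW_1)W_2 .
$$
The heads have dimension $d_H$ and the hidden layer has dimension $r$. A coordinate that always equals $1$ supplies bias terms. The output $g_i(x)$ is the first coordinate of row $i$ after $L$ blocks. Arithmetic is exact.

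**Absolute and relative encodings.** With APE, a learned vector $e_u$ is added to the embedding of token $u$, and $A(X)=\mathrm{softmax}(XW_Q(XW_K)^\top)$. The relative encodings use
$$
A_{\rm RPE}(X)=\mathrm{softmax}\big(XW_Q(XW_K)^\top+B\big),\qquad A_{\rm URPE}(X)=A_{\rm RPE}(X)\odot C,
$$
where $B_{ut}=b_{u-t}$ and $C_{ut}=c_{u-t}$ are learned for each head of each layer. This is the T5-style bias as formalized in [17]. The encodings of Shaw et al. [23] and DeBERTa [13] contain it as a special case.

**Factorized encodings.** Our lower bound covers more than APE. A *factorized* Transformer may append blank tokens, giving tokens $0,\dots,m-1$ with $m\ge n+1$. It has absolute embeddings, and each head has logits
$$
(X_uW_QR_u)(X_tW_KR'_t)^\top+\langle \mathbf p_u,\mathbf p'_t\rangle,\qquad t\in I_u .
$$
Here $R_u,R'_t$ are arbitrary orthogonal matrices and $\mathbf p_u,\mathbf p'_t$ are arbitrary vectors. The softmax in row $u$ runs over an arbitrary nonempty interval $I_u$. All of these may depend on the head and the layer. The class includes APE, rotary encodings [24] and causal ALiBi [19], and it allows full, causal and sliding-window attention.

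**Size.** For $S\ge2$, a model has *size at most $S$* if $d,H,d_H,r\le S$, and all parameters and all entries of the hidden states have absolute value at most $S$ on every input. The vectors $\mathbf p_u,\mathbf p'_t$ need only have dimension at most $S$. The lengths of embedding and positional tables are not counted, in any of the models. All implied constants below are absolute.

We use the following standard estimate (compare [8]).

**Lemma 1.** *There is $\Lambda=S^{O(1)}\ge 1$ such that every block of size at most $S$, of any of these types, is $\Lambda$-Lipschitz in the maximum norm on matrices with entries in $[-2S,2S]$. For a factorized block, output row $u$ is a $\Lambda$-Lipschitz function of $X_u$ and the $H$ averages $\sum_tA^h_{ut}X_t$.*

*Proof.* Every logit is $S^{O(1)}$-Lipschitz on this cube, since the additive positional terms do not depend on $X$. Also $\|\mathrm{softmax}(z)-\mathrm{softmax}(z')\|_1\le2\|z-z'\|_\infty$. So the averages are $S^{O(1)}$-Lipschitz, with or without the factors $c_{u-t}$, whatever the number of tokens. The remaining operations act on single rows and are $S^{O(1)}$-Lipschitz. ∎

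## 3 Transformers with APE Cannot Efficiently Simulate One RPE Head

Let $q$ be a large integer. Put $N=q^4$ and $\Sigma=[q^3]$, and let $n\ge2N$ be a multiple of $N$. For $D\subseteq[N]$, the *Distance Matching* task is to compute
$$
y_i(x)=\mathbf 1\big[x_{i-\delta}=x_i\text{ for some }\delta\in D\big],\qquad N<i\le n .
$$
We measure $\mathrm{err}(g)=\mathbb E\,|g_i(x)-y_i(x)|$, where $x$ and $i\in\{N+1,\dots,n\}$ are uniform.

We draw $D$ by including each $\delta\in[N]$ independently with probability $\rho=(\ln2)/q$. The labels are then asymptotically balanced, so a constant guess has error $\frac12+o(1)$. All models are chosen after $D$ is drawn.

**Proposition 2.** *For every $D$, there is an RPE-based Transformer with one layer, one head and size $O(\log n)$ such that $|g_i(x)-y_i(x)|\le1/n$ for all $x$ and all $i>N$.*

*Proof.* Give the symbols distinct codes $\chi(v)\in\{\pm1\}^k$, where $k=\lceil\log_2|\Sigma|\rceil$, and give the start symbol the code $0$. An embedding consists of an output coordinate set to $0$, the constant $1$, the code, and a flag that is $1$ at the start token and $0$ elsewhere.

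Let $\beta=2\ln n$. Use the query $\beta(1,\chi)$, the key $((k+1)\,\mathrm{flag},\chi)$ and the value $1-\mathrm{flag}$. Set $b_\delta=0$ for $\delta\in D$ and $b_\delta=-2\beta$ otherwise. Set the feed-forward weights to zero.

In a row $i>N$, a token that witnesses $y_i=1$ has logit $\beta k$. The start token has logit $\beta(k-1)$. Every other token has logit at most $\beta(k-2)$. The output is therefore at least $1-e^{-\beta}$ if $y_i=1$, and at most $ne^{-\beta}$ if $y_i=0$. ∎

The construction also works under a causal mask. Our main result is that factorized encodings cannot reproduce it.

**Theorem 3.** *There is an absolute constant $\gamma>0$ such that, for all large $q$, the following holds with probability at least $1-e^{-\gamma q}$ over $D$, simultaneously for all $n,m,L,S$. Let $g$ be a factorized Transformer of depth $L$ and size at most $S$ on $m$ tokens, where*
$$
m\le N^{1/8}n\qquad\text{and}\qquad \log_2m\le S\le N^{\gamma/L^2}.
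$$
*Then*
$$
\mathrm{err}(g)\ge\frac12-\frac3S .
$$

Take $n=2N$. For fixed $L$, any constant advantage over guessing requires size $n^{\Omega(1/L^2)}$, whereas RPE needs $O(\log n)$. At polylogarithmic size, it requires depth $\Omega(\sqrt{\log n/\log\log n})$, whereas RPE needs one layer.

The proof is in Appendix A. We first replace softmax by a randomized form of hard attention. We then plant a match, by writing one random symbol at positions $i$ and $i-\delta$. Unless the two changes *conflict*, the output at $i$ does not notice the second one. We show that conflicts are rare and are determined by short labels, and that a random $D$ almost avoids every relation with these two properties. Hence planting a match rarely changes the prediction.

**Discussions.** The difficulty lies in testing content and distance together. Within its window, token $i$ has about $q$ candidates of the right symbol and $\Theta(q^3)$ candidates at a right distance. One can examine either list with polynomially many heads. The theorem says that a polynomial cost is unavoidable at constant depth, although the absolute embeddings have ample room to store $D$.

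The bound on the weights is used only to remove softmax. For hard attention, Theorem 7 below allows arbitrary weights and arbitrary feed-forward maps. For softmax with unrestricted weights, the question remains open. Polynomial lower bounds for such encoders face a known barrier in circuit complexity [4].

The theorem concerns a freely learned table. It says nothing about a table restricted to a few intervals of distances, as in the bucketed implementation of T5. It does apply to a table whose window $N$ is much shorter than the sequence.

## 4 Making RPE-based Transformers Simulate APE and URPE

The obstruction of [17] shows that RPE needs something to break the symmetry of a constant input. The start token is enough, and it makes the simulation efficient. In this section there are no blank tokens and, as in [17], no masks.

**Theorem 4.** *Let $n\ge2$ and $0<\varepsilon<1$, and let $g$ have depth $L$ and size at most $S$. In each of the following cases there is an RPE-based Transformer $g'$ with $|g'_i(x)-g_i(x)|\le\varepsilon$ for all $x$ and $i$.*

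1. *If $g$ uses APE, then $g'$ has depth $L+1$ and size $O(S+L\log S+\log(n/\varepsilon))$.*
2. *If $g$ uses URPE, then $g'$ has depth $2L+1$ and size $(S^L\varepsilon^{-1}\log_2 n)^{O(1)}$.*

*Proof of part 1.* Add a constant coordinate and a start flag to the embeddings. The first layer has one head for each coordinate $a$ of the absolute embeddings. Its content logit is $\beta$ for the start token and $0$ for all other keys. Set $b_0=\beta$ and $b_\delta=0$ for $\delta<0$. For $i\ge1$, choose $b_i$ so that
$$
\mathrm{sigmoid}(b_i)=\frac12+\frac{e_{i,a}}{4S}\in\Big[\frac14,\frac34\Big].
$$
In row $i\ge1$, the start token has logit $\beta+b_i$, token $i$ has logit $\beta$, and all others have logit at most $\ln3$. The weight of the start token is thus within $3ne^{-\beta}$ of $\mathrm{sigmoid}(b_i)$.

With the value $4S\cdot\mathrm{flag}-2S$, the head adds $e_{i,a}$ to coordinate $a$, up to an error of $12Sne^{-\beta}$. In row $0$ it adds $2S$, up to the same error, so we add $e_{0,a}-2S$ to the start embedding in advance.

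Set the feed-forward weights of this layer to zero, and follow it by the blocks of $g$ with zero relative bias. By Lemma 1, the choice $\beta=\ln(12Sn\Lambda^L/\varepsilon)$ gives error at most $\varepsilon$. ∎

Part 2 is proved in Appendix B. It recovers the multiplicative factor $C$ by differentiating attention with respect to an additive bias.

Consider families of functions $f_n:\Sigma_n^n\to\mathbb R^n$, indexed by an infinite set of lengths. Let $\mathsf{APE}$ be the class of families that, for each fixed $\varepsilon>0$, are uniformly $\varepsilon$-approximated by APE-based Transformers of constant depth and size $(\log n)^{O(1)}$. Define $\mathsf{RPE}$ and $\mathsf{URPE}$ in the same way.

**Corollary 5.** $\mathsf{APE}\subsetneq\mathsf{RPE}=\mathsf{URPE}$.

*Proof.* RPE is URPE with an all-one matrix $C$, and Theorem 4 gives the other inclusions. For strictness, take $n=2N$, a set $D$ satisfying Theorem 3, and the function computed in Proposition 2. A uniform $\frac14$-approximation of it has $\mathrm{err}\le\frac14+\frac1n$. For large $n$, Theorem 3 excludes this at constant depth and polylogarithmic size. ∎

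## 5 Related Work

**Comparing positional encodings.** The results of [28, 17, 6] decide whether an architecture is universal, without comparing the sizes that different encodings need. Chen et al. [5] show that positional terms inside attention raise the rank available to one head. Kazemnejad et al. [14] recover positions from a start token under a causal mask, and our use of that token follows theirs. On graphs, Black et al. [3] show that absolute and relative encodings have the same distinguishing power. Li et al. [15] separate several encodings at fixed precision, and show that the encodings they study become equivalent with logarithmic precision and polynomial padding. Wolfson and Wagner [27] approximate ALiBi by unbiased attention on random blocks. Theorem 3 shows that, for a general relative bias, even a deep bounded-weight network of unbiased heads is not an efficient substitute.

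**Lower bounds for Transformers.** Sanford et al. [22] introduced matching tasks as benchmarks and proved lower bounds for one layer. Chen, Peng and Wu [4] proved lower bounds for multi-layer decoders. Their communication model can evaluate any positional bias for free, so it cannot give our separation. Hahn [10] applied random restrictions to hard attention, and Hao et al. [11] simulated hard attention by constant-depth circuits. Ding [7] uses a switching lemma for average-case bounds on sparse attention. Distance Matching itself has small constant-depth circuits, so a circuit simulation alone cannot show that it is hard.

**Sources of the proof techniques.** Planting a witness and studying which parts of a shallow computation notice it is Rossman's method [21]. The sensitivity estimate comes from Håstad's switching lemma [12, 16]. Cutting a random Toeplitz matrix into pieces with independent entries is an idea of Goldreich and Tal [9]. Counting dot-product graphs by sign patterns goes back to Alon, Frankl and Rödl [2]. The step specific to this paper is the conflict graph of a deep attention network, together with its short labels.

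## 6 Conclusion

At constant depth and polylogarithmic size, with a start token, a learned relative bias can do everything that APE and URPE can. It also solves tasks for which absolute and rotary encodings need exponentially greater size. This reverses the order suggested by universal approximation. The results concern representation and make no claim about training. We leave open whether the exponent $1/L^2$ can be improved, whether an explicit set $D$ is equally hard, and whether the separation survives unrestricted softmax weights.

## A Proof of Theorem 3

We introduce a discrete model, prove the lower bound for it, and then transfer the bound to softmax. We use two published results.

**Fact A** (the switching lemma [12], applied once per level as in [16]). There is an absolute constant $c_0$ with the following property. Let $F$ be computed by a circuit of depth $\Delta$ with $Z$ AND and OR gates of unbounded fan-in, where negations are free. Let $k\ge1$ be an integer. Leave each variable free independently with probability $p=(c_0k)^{-\Delta}$, and fix the others uniformly at random. With probability at least $1-Z2^{-k}$, the restricted function has a decision tree of depth at most $k$.

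**Fact B** (Warren [26]; see [1] for the version with zeros). If $J\ge\nu$, then $J$ polynomials of degree at most two in $\nu$ real variables have at most $(16eJ/\nu)^\nu$ sign patterns in $\{-,0,+\}^J$. Together with the trivial bound $3^J$, this gives at most $(50J)^\nu$ patterns for all $J,\nu\ge1$.

### A.1 Pointer machines

**Definition 6.** Let $P\ge\max(2,\log_2m)$ be an integer. A *pointer machine* of depth $L$ and size $P$ has tokens $0,\dots,m-1$ with states $s_u^\ell\in\{0,1\}^P$.

- The initial state $s_u^0$ depends only on $u$ and, if $u\in[n]$, on $x_u$.
- Each layer $\ell$ has at most $P$ heads. A head consists of nonempty intervals $I_u$ and arbitrary maps $\varphi,\psi$ into $\mathbb R^P$. At token $u$, it *points to* the $t\in I_u$ that maximizes the *score* $\langle\varphi(u,s_u^{\ell-1}),\psi(t,s_t^{\ell-1})\rangle$. Ties go to the least $t$.
- The *layer-$\ell$ record* of $u$ lists $s_u^{\ell-1}$, the tokens $t$ to which its heads point, and their states $s_t^{\ell-1}$. The state $s_u^\ell$ is an arbitrary function of $\ell$, $u$ and this record.
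- The output at $i$ is a bit determined by $i$ and $s_i^L$.

We write $\mathrm{rec}_u(x)$ for the list of all $L$ records of $u$ on input $x$. Each record has at most $3P^2$ bits.

We may assume that, for every query, keys of different tokens have different scores, whatever their states. To arrange this, subtract $\epsilon t$ from the score of token $t$. There are finitely many states, so a small enough $\epsilon>0$ removes all ties and changes no pointer. This costs one coordinate.

The following theorem refers to *typical* sets $D$, which are defined in Lemma 12.

**Theorem 7.** *If $q$ is large and $D$ is typical, then every pointer machine of depth $L$ and size $P$ has error at least*
$$
\frac12-(LP)^{O(L)}\sqrt{\frac{m}{nq}} .
$$

In Sections A.2 to A.6 we fix such a machine.

### A.2 Changing one symbol

A *move* is a pair $e=(i,v)\in[n]\times\Sigma$. Let $x^e$ be $x$ with $x_i$ replaced by $v$. The *footprint* of $e$ is
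$$
T_e(x)=\{i\}\cup\{u:\mathrm{rec}_u(x^e)\ne\mathrm{rec}_u(x)\}.
$$

**Lemma 8.** *There is $\sigma=(LP)^{O(L)}\ge1$ such that a uniform $x$ is, with probability at least $1-1/n$,* stable *in the following sense: for every token $u$, a uniform move $e$ satisfies $\Pr_e[u\in T_e(x)]\le\sigma/n$.*

*Proof.* Fix $x,x'\in\Sigma^n$. For $z\in\{0,1\}^n$, let $x[z]$ have $i$-th symbol $x_i$ if $z_i=0$ and $x_i'$ otherwise. We compute the run on $x[z]$ by a circuit in $z$.

Each event $s_u^0=s$ is a literal or a constant. The event that $u$ has a given layer-$\ell$ record is an AND of events about the states after layer $\ell-1$ and their negations. Indeed, it says that $u$ and the listed tokens have the listed states, and that for each head no other token of $I_u$ has a state with a higher score. Each event $s_u^\ell=s$ is an OR over records, and so is each bit of a record. Hence every bit $F$ of $\mathrm{rec}_u(x[z])$ has a circuit of depth at most $2L$ with at most $Z=L\,2^{O(P^2)}$ gates.

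Let $k\ge4$ and $p=(c_0k)^{-2L}$. Generate the restriction in Fact A by drawing a uniform $z$ and then the set of free variables. Suppose that at least $2k/p$ single-bit flips of $z$ change $F$. The number of these bits left free is binomial with mean at least $2k$. By Chebyshev's inequality it exceeds $k$ with probability at least $\frac12$. In that case there is no decision tree of depth $k$, because the path followed by $z$ must query all of them. Therefore
$$
\Pr_z[\text{at least }2k/p\text{ single-bit flips change }F]\le2Z2^{-k}.
$$

Now let $x,x',z$ be independent and uniform, and let $\bar z$ be the complement of $z$. The pair $(x[z],x[\bar z])$ has the same law as $(x,x')$. Put
$$
Y_u=\#\{i:\mathrm{rec}_u(x^{(i,x'_i)})\ne\mathrm{rec}_u(x)\},\qquad \tau=6LP^2k/p .
$$
A union bound over at most $3LP^2$ bits gives $\Pr[Y_u\ge\tau]\le6LP^2Z2^{-k}$.

Given $x$, the variable $Y_u$ is a sum of independent indicators with mean $n\Pr_e[\mathrm{rec}_u(x^e)\ne\mathrm{rec}_u(x)]$. If this mean is at least $2\tau$, then $Y_u\ge\tau$ with probability at least $\frac12$, again by Chebyshev's inequality. So the probability that the mean reaches $2\tau$ for some $u$ is at most $12mLP^2Z2^{-k}$. Since $n\le m\le2^P$, this is at most $1/n$ for some $k=O(P^2+\log L)$. Take $\sigma=2\tau+1$. ∎

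Summing over $u$ shows that every stable $x$ satisfies
$$
\mathbb E_e|T_e(x)|\le m\sigma/n. \tag{1}
$$

### A.3 Changing two symbols

Fix $x$ and write $T_e=T_e(x)$. We say that a move $f$ *disturbs* a move $e$ if some $u\in T_e$ satisfies one of the following conditions.

- **(a)** $u\in T_f$.
- **(b)** In the run on $x^e$, some head at $u$ points to a token of $T_f$.
- **(c)** For some head of some layer $\ell$, and some $t\in T_f\cap I_u$, the number
$$
\big\langle\varphi(u,s_u^{\ell-1}(x^e)),\ \psi(t,s_t^{\ell-1}(x^f))\big\rangle
$$
exceeds the winning score of this head at $u$ in the run on $x^e$.

The moves *conflict* if either disturbs the other. This definition uses only the runs on $x$, $x^e$ and $x^f$. The next lemma shows that it nevertheless controls the run on $x^{ef}=(x^e)^f$.

**Lemma 9.** *Suppose that (a) and (b) fail in both directions, and that (c) fails in both directions in layers $1,\dots,\ell$. Then, through layer $\ell$, every $u\notin T_f$ has the same states and records on $x^{ef}$ as on $x^e$. Likewise, every $u\notin T_e$ has the same states and records on $x^{ef}$ as on $x^f$.*

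*Proof.* The footprints are disjoint. So the moves act at different positions, they commute, and the claim holds for the initial states. Assume the claim through layer $\ell-1$. Then every token has, on $x^{ef}$, its state from $x^e$ or its state from $x^f$.

By symmetry it suffices to treat $u\notin T_f$. Fix a head of layer $\ell$, and let $t^*$ be the token to which it points at $u$ on $x^e$. The query is the same on $x^{ef}$ as on $x^e$. We show that $t^*$ keeps its state and still wins.

Suppose first that $u\in T_e$. Since (b) fails, $t^*\notin T_f$, so $t^*$ keeps its state. The other tokens outside $T_f$ also keep their states from $x^e$, and so they lose. The tokens in $T_f$ have their states from $x^f$. They lose because (c) fails and there are no ties.

Suppose next that $u\notin T_e$. Then $u$ has the same record on $x^e$, $x$ and $x^f$. So $t^*$ wins on both $x^e$ and $x^f$, with the same state and for the same query. It therefore has this state on $x^{ef}$. Every competitor has a state with which it loses in one of those two runs.

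In both cases the record of $u$ is the same as on $x^e$, and hence so is its next state. ∎

**Lemma 10.** *For independent uniform $x,e,f$, the probability of a conflict is $O(LP\,m\sigma^2/n^2)$.*

*Proof.* Each of $x,x^e,x^f$ is uniform, so we may discard the event that one of them is unstable, at a cost of $3/n\le 3m/n^2$.

Given a stable $x$ and a move $e$, conditions (a) and (b) ask whether $T_f$ meets a fixed set of at most $(1+LP)|T_e|$ tokens. By stability and (1), this has probability at most $(1+LP)m\sigma^2/n^2$. The same bound holds with $e$ and $f$ exchanged.

Suppose there is a conflict, but (a) and (b) fail in both directions. Let $\ell$ be the first layer at which (c) holds in either direction. Say that $f$ disturbs $e$ there, through $u\in T_e$ and $t\in T_f$. By Lemma 9, after layer $\ell-1$ of the run on $x^{ef}$, token $u$ has its state from $x^e$ and token $t$ has its state from $x^f$. The winning score at $u$ is thus larger on $x^{ef}$ than on $x^e$. A record determines the winning scores, so
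$$
u\in T_e(x)\cap T_f(x^e).
$$
Given $x$ and $e$ with $x^e$ stable, this intersection is nonempty with probability at most $|T_e(x)|\sigma/n$ over $f$. By (1), each direction contributes at most $m\sigma^2/n^2$. ∎

### A.4 Conflicts have short labels

A relation $\Gamma\subseteq[n]^2$ *has $(\kappa,w)$-labels* if the following data exist. Each $i$ has $\kappa$ left labels $(\mathbf a,\mathbf a')\in\mathbb R^w\times\mathbb R^w$, and each $j$ has $\kappa$ right labels $(\mathbf b,\mathbf b')\in\mathbb R^w\times\mathbb R^w$. Moreover, $(i,j)\in\Gamma$ exactly when some left label of $i$ and some right label of $j$ satisfy
$$
\langle\mathbf a,\mathbf b\rangle>0\quad\text{and}\quad\langle\mathbf a',\mathbf b'\rangle>0 .
$$
Shorter lists and vectors can be padded with zeros. The transpose of $\Gamma$ also has $(\kappa,w)$-labels.

Fix an integer $\lambda\ge1$, and call a move $e$ *light* if $|T_e(x)|\le\lambda$. For $v\in\Sigma$, let $\Gamma_{x,v}$ be the set of pairs $(i,j)$ such that $(j,v)$ disturbs $(i,v)$ and both moves are light.

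**Lemma 11.** *For all $x$ and $v$, the relation $\Gamma_{x,v}$ has $(3\lambda LP,\,P+1)$-labels.*

*Proof.* The second inner product can test whether an integer $z$ lies in an integer interval $[z_0,z_1]$. Take $\mathbf b'=(1,z,z^2)$, and let $\mathbf a'$ be the coefficient vector of the polynomial $(z-z_0+\frac12)(z_1+\frac12-z)$. So we may describe a left label by a vector and an interval, and a right label by a vector and an integer. Number the heads of all layers by $h=1,2,\dots$, up to at most $LP$.

For a light move $f=(j,v)$ and each $t\in T_f$, give $j$ the following right labels:

- the vector $(1,0,\dots,0)$ with the integer $t$;
- for each head $h$, the vector $(\psi,-1)$ with the integer $t+hm$, where $\psi$ is the key of $t$ on $x^f$.

For a light move $e=(i,v)$ and each $u\in T_e$, give $i$ the following left labels:

- the vector $(1,0,\dots,0)$ with the interval $\{t\}$, for $t=u$ and for each $t$ to which $u$ points on $x^e$;
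- for each head $h$, the vector $(\varphi,\omega)$ with the interval $I_u+hm$, where $\varphi$ is the query and $\omega$ is the winning score at $u$ on $x^e$.

Positions whose moves are not light receive only zero labels. The shifts by $hm$ ensure that labels can match only if they are of the same kind and belong to the same head. Labels of the first kind test (a) and (b). Labels of the second kind test (c). ∎

### A.5 A random set of distances avoids short labels

**Lemma 12.** *There is an absolute constant $c_1$ such that, with probability $1-e^{-\Omega(q)}$, the set $D$ is* typical *in the following sense. First, $\big||D|-q^3\ln2\big|\le q^2$. Second, for every multiple $n\ge2N$ of $N$, all $\kappa,w\ge1$ and every $\Gamma\subseteq[n]^2$ with $(\kappa,w)$-labels,*
$$
\Pr_{i,\delta}\big[(i,i-\delta)\in\Gamma\big]\le c_1\left(\frac{|\Gamma|}{nN}+\frac{\kappa w\ln(\kappa q)}{q}\right),\tag{2}
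$$
*where $i\in\{N+1,\dots,n\}$ and $\delta\in D$ are independent and uniform.*

*Proof.* The first claim follows from the Chernoff bound. For the second, put $M=q^2$ and split $\{N+1,\dots,n\}$ into intervals of length $M$. A *cell* is specified by one such interval and one residue class modulo $M$. It consists of the pairs $(i,j)$ with $i$ in the interval, $j$ in the residue class and $1\le i-j\le N$.

There are $n-N$ disjoint cells, and they cover all pairs that can occur in (2). In each cell, every distance $\delta\in[N]$ occurs exactly once. A cell involves $M$ values of $i$ and at most $M+1$ values of $j$. Up to translation there are only $M$ cell shapes, regardless of $n$.

Identify the intersection of $\Gamma$ with a cell with its set of distances $G\subseteq[N]$. For a given shape, $G$ is determined by the signs of $2\kappa^2N$ quadratic polynomials in at most $6\kappa wM$ label coordinates. By Fact B, at most $e^Y$ sets $G$ can occur, where
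$$
Y=6\kappa wM\ln(100\kappa^2N).
$$
For a fixed $G$ we have $\mathbb E\,e^{|G\cap D|}\le e^{(e-1)\rho|G|}$, and so
$$
\Pr\big[|G\cap D|\ge2\rho|G|+2Y\big]\le e^{-2Y}.
$$
Take a union bound over the shapes, the sets $G$ and all $\kappa,w$. The total failure probability is at most $M\sum_{\kappa,w\ge1}e^{-\kappa wM}=e^{-\Omega(M)}$.

Outside this event, summing over the cells shows that at most $2\rho|\Gamma|+2(n-N)Y$ choices of $(i,\delta)$ satisfy $(i,i-\delta)\in\Gamma$. Divide by $(n-N)|D|$. Since $n-N\ge n/2$ and $|D|\ge q^3/2$ for large $q$, we obtain (2). ∎

### A.6 Proof of Theorem 7

Put $\mu=m/n$. We may assume $\mu\le q$, since otherwise the claim is trivial. Let $\lambda=\lceil\sqrt{\mu q}\rceil$.

**Planted moves rarely conflict.** Draw $x$, $v\in\Sigma$, $i\in\{N+1,\dots,n\}$ and $\delta\in D$ independently and uniformly. Put $j=i-\delta$, $e=(i,v)$ and $f=(j,v)$. Let $\varepsilon_0$ be the probability that $e$ and $f$ conflict.

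Each of $e$ and $f$ is independent of $x$ and has density at most $2$ with respect to a uniform move. By (1) and Markov's inequality, both are light except with probability at most $1/n+4\mu\sigma/\lambda$. If they are light and conflict, then $(i,j)$ lies in $\Gamma_{x,v}$ or in its transpose.

Two independent uniform moves have the same symbol with probability $q^{-3}$. Lemma 10 therefore gives
$$
\mathbb E_{x,v}|\Gamma_{x,v}|=O(q^3LPm\sigma^2).
$$
For each $x$ and $v$, Lemma 11 lets us apply (2) to $\Gamma_{x,v}$ and to its transpose. Averaging over $x$ and $v$ gives
$$
\varepsilon_0=O\left(\frac1n+\frac{\mu\sigma}{\lambda}+\frac{LP\mu\sigma^2}{q}+\frac{\lambda LP^2\ln(3\lambda LPq)}{q}\right)\le(LP)^{O(L)}\sqrt{\frac\mu q}.\tag{3}
$$
The last step uses $\lambda\le q\le2^P$.

If there is no conflict, then $i\notin T_f$, because $i\in T_e$. By Lemma 9, the output at $i$ is then the same on $x^{ef}$ as on $x^e$. The input $x^e$ is uniform and independent of $(i,\delta)$, so we may rename it $x$. We have shown the following: *if $\tilde x$ is obtained from a uniform $x$ by copying $x_i$ to position $i-\delta$, then the outputs at $i$ on $x$ and $\tilde x$ differ with probability at most $\varepsilon_0$.*

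**The machine is at chance level.** Let $W$ be the number of $\delta'\in D$ with $x_{i-\delta'}=x_i$, so that $y_i=\mathbf 1[W\ge1]$. Put $p_k=\Pr[W=k]$ and $a_k=\Pr[\text{the output at }i\text{ is }1\mid W=k]$. The variable $W$ is binomial with parameters $|D|$ and $q^{-3}$. Since $D$ is typical, $p_0=\frac12+O(1/q)$ and $|D|\le q^3-1$. Hence, for $0\le k<|D|$,
$$
p_{k+1}=\frac{p_k\,(|D|-k)}{(k+1)(q^3-1)}\le\frac{p_k\,(1-k/|D|)}{k+1}.\tag{4}
$$
In particular, $\Pr[W>k]\le2p_{k+1}$.

Condition on $W=k$ and $x_{i-\delta}\ne x_i$, an event of probability $p_k(1-k/|D|)$. Then $(i,x)$ is uniform among the pairs with $k$ matches. Also $(i,\tilde x)$ is uniform among the pairs with $k+1$ matches, since each such pair arises in exactly $(k+1)(q^3-1)$ ways. So the two outputs differ with conditional probability at least $|a_{k+1}-a_k|$. By (4),
$$
\sum_{k<|D|}p_{k+1}|a_{k+1}-a_k|\le\varepsilon_0 .
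$$
The error of the machine is therefore
$$
\begin{aligned}
p_0a_0+\sum_{k\ge1}p_k(1-a_k)&\ge p_0a_0+(1-p_0)(1-a_0)-\sum_{k<|D|}\Pr[W>k]\,|a_{k+1}-a_k|\\
&\ge\min(p_0,1-p_0)-2\varepsilon_0 .
\end{aligned}
$$
Together with (3), this proves Theorem 7. ∎

### A.7 From softmax to pointers

**Lemma 13.** *For every factorized Transformer $g$ of depth $L$ and size at most $S$, where $S\ge\log_2m$, there is a pointer machine of depth $L$ and size $S^{O(L)}$ whose error is at most $\mathrm{err}(g)+2/S$.*

*Proof.* Let $\eta=(3\Lambda)^{-L}/S$ and $J=\lceil2S^2\eta^{-2}\ln(2LmS^3)\rceil$. Then $J=S^{O(L)}$. We build a random machine whose states are vectors in $(\eta\mathbb Z\cap[-S,S])^d$. It starts from the rounded embeddings.

Replace each softmax head by $J$ pointer heads. Each of them adds an independent standard Gumbel variable $\xi_t$ to the logit of every key $t$, and points to the maximizer in $I_u$. The variables are fresh for every pointer head of every layer. Once they are fixed, the scores have the form in Definition 6, with dimension at most $2S+1$.

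By the Gumbel-max identity (see [18]), the maximizer is distributed according to the softmax of the logits. Thus, given the input and the earlier layers, the $J$ pointers at $u$ are independent samples from row $u$ of the attention matrix of the current states. The machine replaces each average $\sum_tA^h_{ut}X_t$ by the mean of the sampled states. It then finishes the block, clips to $[-S,S]$ and rounds.

Fix $x$. By Hoeffding's inequality, one coordinate of one sample mean is off by more than $\eta$ with probability at most $2e^{-J\eta^2/(2S^2)}$. There are at most $LmS^2$ such coordinates, so all are accurate with probability at least $1-1/S$.

On this event, let $E_\ell$ be the largest difference between the states of the machine and those of $g$ after layer $\ell$. Clipping does not increase this difference, because the states of $g$ have entries in $[-S,S]$. Lemma 1 gives $E_0\le\eta$ and $E_\ell\le\Lambda E_{\ell-1}+\Lambda\eta+\eta$. Hence $E_L\le(3\Lambda)^L\eta=1/S$.

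Let $\hat g_i$ be the first coordinate of the final state of token $i$. The machine outputs $\mathbf 1[\hat g_i>\theta]$, where $\theta$ is uniform in $(0,1)$. This bit is wrong with probability at most $\min(1,|\hat g_i-y_i|)$ over $\theta$. So the expected error of the random machine is at most $\mathrm{err}(g)+2/S$. Some fixed choice of its randomness does at least as well. ∎

### A.8 Finishing the proof of Theorem 3

Let $D$ be typical. By Lemma 13 and Theorem 7, there is an absolute constant $c_2$ with
$$
\mathrm{err}(g)\ge\frac12-\frac2S-S^{c_2L^2}\sqrt{\frac m{nq}} .
$$
Since $m\le N^{1/8}n$ and $q=N^{1/4}$, the square root is at most $N^{-1/16}$. Choose $\gamma\le1/(16(c_2+1))$, and small enough for the probability bound in Lemma 12. Then $S\le N^{\gamma/L^2}$ gives $S^{c_2L^2+1}\le N^{1/16}$, so the last term is at most $1/S$. ∎

## B Proof of Theorem 4, Part 2

Add a constant coordinate and a start flag, neither of which is ever overwritten. Let $0<\theta<1$ be an accuracy parameter. The first layer is built as in part 1. For every head of $g$, it stores the number $c_i=C_{i0}$ at each token $i\ge0$, with error at most $\theta$. We now simulate one block of $g$ by two RPE blocks, on working states $X$ with entries in $[-2S,2S]$.

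**An identity.** Fix a head and a row $i$. Let $\ell_j$ be the logits, including the bias $b_{i-j}$. For $\zeta\in[0,1]$, define
$$
\alpha_j(\zeta)=\frac{e^{\ell_j+\zeta c_{i-j}}}{\sum_te^{\ell_t+\zeta c_{i-t}}},\qquad \bar X(\zeta)=\sum_j\alpha_j(\zeta)X_j,\qquad z(\zeta)=\ln\frac{\alpha_0(\zeta)}{1-\alpha_0(\zeta)} .
$$
The numbers $\alpha_j(\zeta)$ are the weights of an RPE head with bias $b+\zeta c$. The URPE head needs the vector $o=\sum_j\alpha_j(0)c_{i-j}X_j$.

Put $\bar c=\sum_j\alpha_j(0)c_{i-j}$. Then $\alpha_j'(0)=\alpha_j(0)(c_{i-j}-\bar c)$. It follows that $\bar X'(0)=o-\bar c\,\bar X(0)$ and $(1-\alpha_0(0))z'(0)=c_i-\bar c$. Therefore
$$
o=\bar X'(0)+\Big(c_i-\big(1-\alpha_0(0)\big)z'(0)\Big)\bar X(0).\tag{5}
$$

The first two derivatives of $\bar X$ are central mixed moments of bounded variables. The derivative $z'$ equals $c_i$ minus a weighted mean of the $c_{i-j}$ with $j\ge1$, and $-z''$ is the corresponding variance. So all of these derivatives are bounded by $S^{O(1)}$. Difference quotients with step $\theta$ thus approximate $\bar X'(0)$ and $z'(0)$ within $S^{O(1)}\theta$.

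**The attention layer.** RPE heads compute $\bar X(0)$, $\bar X(\theta)$ and $\alpha_0(0)$ directly, the last by taking the flag as the value. It remains to compute $z(0)$ and $z(\theta)$. Both have absolute value at most $Z=S^{O(1)}+\ln n$.

With one extra query and key coordinate, a head can raise the logit of the start token by any constant $s$. The weight of that token becomes $\mathrm{sigmoid}(z+s)$. Let $R=Z+2\ln(1/\theta)$. The sigmoid is monotone and bounded, so for $|z|\le Z$,
$$
\theta^2\sum_{s\in\theta^2\mathbb Z,\ |s|\le R}\mathrm{sigmoid}(z+s)=\int_{-R}^R\mathrm{sigmoid}(z+s)\,ds+O(\theta^2)=z+R+O(\theta^2).
$$
A linear combination of $O(R/\theta^2)$ heads therefore gives $(z(\theta)-z(0))/\theta$ within $O(\theta)$. Hence one attention layer writes all the remaining quantities on the right of (5) into fresh coordinates, for all heads of the block, with error $S^{O(1)}\theta$.

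**The feed-forward layer.** Each coordinate of (5) is a polynomial of degree three in five numbers bounded by $S^{O(1)}$. The identities
$$
4y_1y_2=(y_1+y_2)^2-(y_1-y_2)^2,\qquad 24y_1y_2y_3=\sum_{\epsilon,\epsilon'\in\{\pm1\}}\epsilon\epsilon'(y_1+\epsilon y_2+\epsilon'y_3)^3
$$
express it as a linear combination of powers of linear forms. Piecewise linear interpolation approximates each power within $\theta$, using $(S/\theta)^{O(1)}$ ReLU units with weights of size $(S/\theta)^{O(1)}$. So the feed-forward layer can add $\sum_ho^hW_V^hW_O^h$ to the working coordinates, with error $S^{O(1)}\theta$. A second block, whose attention output is zero, applies the original feed-forward layer.

**The total error.** Each simulated block adds an error of $S^{O(1)}\theta$. By Lemma 1, it multiplies the earlier error by at most $\Lambda$. A choice $\theta=\varepsilon S^{-O(L)}$ keeps every error below $\varepsilon$, and hence keeps the working states in $[-2S,2S]$. The resulting model has depth $2L+1$ and size $(S^L\varepsilon^{-1}\log_2 n)^{O(1)}$. ∎
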